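# Too Hard To Tell Apart: Sharp Uncertainty-Perception Tradeoffs in Generative Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

A restoration model whose outputs look real must make errors that are harder to predict. Cohen, Kligvasser, Rivlin and Freedman formalized this through the uncertainty-perception function $U(P)$, the least entropy power of the error at divergence at most $P$ from the posterior. Their main theorem bounds $U(P)$ from below by an explicit multiple of the inherent uncertainty of the problem. We show that this bound fails in every dimension and for every $P>0$, even for Gaussian denoising, and we replace it with an asymptotically sharp one. Our main inequality says that the logarithm of the uncertainty ratio is at least $(1-2/d)^2$ times the confusion of an ideal observer who must tell the true signal from the restored one. A matching construction determines the best distribution-free exponent within a factor $1+O(d^{-1/2})$, uniformly over all $P$ and all divergences that obey data processing. The limiting ratio is $2^{e^{-P}}$ for Kullback–Leibler divergence and $2^{(1-P)^2}$ for total variation. For every problem with log-concave posteriors, we also determine $U(P)$ itself within a factor $1+O(d^{-1/2})$.

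## 1 Introduction

Generative models restore a degraded signal by supplying details that the measurement does not contain. The more convincing these details are, the less a user can infer about the error. It is therefore natural to ask how much uncertainty a given level of realism must cost.

Cohen et al. [1] posed this question in terms of entropy power. Let $N$ be the inherent uncertainty of a $d$-dimensional problem, and let $N_G$ be its Gaussian counterpart. For Rényi divergence of order $1/2$, their Theorem 3 states that

$$
\eta(P)\,N\le U(P)\le \eta(P)\,N_G,\qquad \eta(P)=2e^{2P/d}-\sqrt{(2e^{2P/d}-1)^2-1}. \tag{1}
$$

They conjecture that the same form, with another $\eta$, holds for other divergences.

At $P=0$ the lower bound is the entropy power inequality, so their conclusion that perfect perception at least doubles uncertainty stands. For $P>0$, their proof replaces both conditional laws by Gaussians, and this step need not preserve the divergence constraint. The effect is large. In high dimension, (1) demands a ratio $U(1)/N$ close to $2$, whereas the true ratio for Gaussian posteriors is about $1.29$.

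Our contributions are the following.

1. We give a counterexample to the lower bound in (1) for every $d\ge1$ and $0<P<\infty$ (Example 1).
2. We prove a lower bound on the uncertainty of every estimator, in terms of how hard its output is to tell from the truth (Theorem 1).
3. We show that this bound gives the optimal distribution-free tradeoff as $d\to\infty$, for all divergences obeying data processing (Theorem 2). We evaluate it for the standard divergences (Theorem 3).
4. We give a reverse water-filling formula for $U(P)$ in an individual problem, with an explicit error term (Theorem 4).
5. We show that the conjectured form holds up to factors $1+O(1/d)$ for Rényi orders $r\ge1$. It fails in high dimension, for every choice of $\eta$, for order $1/2$ and for total variation (Corollary 1).

## 2 Related Work

**Tradeoffs in Restoration.** Blau and Michaeli [2] established the distortion-perception tradeoff, and Freirich et al. [3] solved it for squared error and Wasserstein distance. Ohayon et al. [4] related perception to robustness. Recent work studies limits on hallucination in inverse problems [5] and decoder variance in compression [6]. The closest work to ours is [1], whose formulation we adopt. We know of no earlier correction or sharpening of (1).

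**Entropy Power Inequalities.** The entropy power inequality has several refinements, including strengthened [7] and stable [8] forms. Applied directly, it bounds the excess uncertainty by the entropy power of the estimator. That quantity can vanish at arbitrarily small $P$ (Example 2), so a different argument is needed. Ours starts from the rearrangement inequality of Wang and Madiman [9]. It continues with a Donsker–Varadhan-type estimate built on the superharmonic function $|x|^{2-d}$, a device familiar from Stein's work on shrinkage [10] and from predictive density estimation [11]. For log-concave posteriors we use the varentropy bound of Nguyen and Wang, as presented in [12].

**Paired Discrimination.** The quantity we call confusion is the optimal logistic loss of a paired relativistic discriminator. Jolicoeur-Martineau [13] showed that its deficit from $\log 2$ is a divergence. To analyze it we use the positive definite kernel behind the Hilbert space embedding of the Jensen–Shannon divergence [14], and the classical comparison of that divergence with Hellinger distance [15]. To our knowledge, its connection with entropy power is new.

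## 3 Problem Formulation

Logarithms are natural, and $H(\cdot)$ is the binary entropy function. A *problem* is a pair $(X,Y)$ with $X\in\mathbb R^d$, whose posteriors have densities $p_y$ satisfying $\mathbb E|\log p_Y(X)|<\infty$. An estimator $\hat X$ is independent of $X$ given $Y$. Its conditional laws $q_y$ are arbitrary.

Following [1], write $N(W|Y)=\frac1{2\pi e}e^{2h(W|Y)/d}$ and $D_v(X,\hat X|Y)=\mathbb E\,D_v(p_Y,q_Y)$, and set

$$
U(P)=\inf\big\{N(\hat X-X|Y):\ D_v(X,\hat X|Y)\le P\big\}.
$$

The inherent uncertainty is $N=N(X|Y)$. Whenever it is defined, $N_G=\exp\big(\frac1d\mathbb E\log\det\operatorname{Cov}(X|Y)\big)$, and the maximum entropy principle gives $N\le N_G$ and $U(0)\le 2N_G$.

We write $D_r(p,q)=\frac1{r-1}\log\int p^rq^{1-r}$ for Rényi divergence. Its limit at $r=1$ is the Kullback–Leibler (KL) divergence. Total variation is $D_{\rm TV}(p,q)=1-\int\min(p,q)$.

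**Definition 1.** The *optimal factor* $\eta_d^\star(P)$ is the infimum of $U(P)/N$ over all problems in dimension $d$.

Thus $U(P)\ge\eta_d^\star(P)N$ is the best possible lower bound of the form proposed in (1).

**Definition 2.** For independent $A\sim p$ and $B\sim q$, the *confusion* is

$$
C(p,q)=\mathbb E\log\Big(1+\frac{q(A)\,p(B)}{p(A)\,q(B)}\Big),
$$

with densities taken relative to any common dominating measure. We set $C(X,\hat X|Y)=\mathbb E\,C(p_Y,q_Y)$.

If $A$ and $B$ are displayed in uniformly random order, $C(p,q)$ is the conditional entropy of the order given the display. It equals $\log2$ when $p=q$, and $0$ when the laws are mutually singular.

**Example 1.** Let $Y=X+W$, with $X$ and $W$ independent standard Gaussian vectors, and use $D_{1/2}$. For every $d\ge1$ and $0<P<\infty$,

$$
U(P)<\eta(P)\,N .
$$

This holds even among estimators with conditional densities.

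**Example 2.** The *coin-flip estimator* outputs a posterior sample with probability $e^{-P}$, and a deterministic function of $Y$ otherwise. Its Rényi divergence of every order $r>0$ equals $P$, and it gives

$$
U(P)\le 4^{1/d}\,N^{1-e^{-P}}\,U(0)^{e^{-P}}\le 4^{1/d}\,2^{e^{-P}}N_G . \tag{2}
$$

Both examples are derived in Appendix C. Since $\eta(P)\to2$ as $d\to\infty$, Example 2 shows that the lower bound in (1) is not even asymptotically correct.

## 4 The Sharp Uncertainty-Perception Tradeoff

We first bound the uncertainty of an arbitrary estimator and show that the bound is asymptotically optimal. We then turn to individual problems. Throughout, let

$$
a_d=\Big(1-\frac2d\Big)^2,\qquad b_d=1+\frac{1+\sqrt{2d+1}}{d}.
$$

### 4.1 The Impossible Region

**Theorem 1.** *For every problem and every estimator, the following hold.*

1. *If $d\ge3$, then*
$$
N(\hat X-X|Y)\ \ge\ N(X|Y)\,\exp\big(a_d\,C(X,\hat X|Y)\big).
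$$
2. *If $d\ge1$ and $\delta=D_{\rm TV}(X,\hat X|Y)$, then*
$$
N(\hat X-X|Y)\ \ge\ N(X|Y)\,2^{(1-\delta)^2}e^{-2H(\delta)/d}.
$$

Part 1 is our main inequality. It needs no assumption on moments, smoothness or shape. Part 2 is elementary and recovers the exact factor $2$ at perfect perception. Since $D_{\rm TV}\le\sqrt{D_{1/2}}$, it also shows that for order $1/2$, $\eta_d^\star(P)\to2$ as $P\to0$ in each fixed dimension.

Now let $D_v$ be any divergence, defined for pairs of laws on standard Borel spaces, that does not increase when the same Markov kernel is applied to both laws. All $f$-divergences and Rényi divergences qualify. Define

$$
\Phi_v(P)=\inf\Big\{\sum_i\lambda_iC(p_i,q_i):\ \sum_i\lambda_iD_v(p_i,q_i)\le P\Big\}, \tag{3}
$$

where $\lambda$ ranges over finite probability vectors and $(p_i,q_i)$ over pairs of laws. This function is convex and non-increasing, and it does not depend on $d$.

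**Theorem 2.** *For every such divergence, every $d\ge3$ and every $P\ge0$,*

$$
a_d\,\Phi_v(P)\ \le\ \log\eta_d^\star(P)\ \le\ b_d\,\Phi_v(P).
$$

The error is relative, so the statement remains informative when $\Phi_v(P)$ is very small. For $d\ge10^5$, the two sides differ by less than half a percent.

**Theorem 3.** *The function $\Phi_v$ takes the following values.*

1. *For KL divergence and every Rényi order $r\ge1$, $\ \Phi_r(P)=e^{-P}\log2$.*
2. *For total variation and $0\le P\le1$, $\ \Phi_{\rm TV}(P)=(1-P)^2\log2$.*
3. *For order $1/2$ and $P>0$, let $T>0$ solve $(T+2)e^{-T/2}=\sqrt\pi\,e^{-P/2}$. Then*
$$
\max\big\{\log2-1+e^{-P},\ (1+T)e^{-T}\big\}\ \le\ \Phi_{1/2}(P)\ \le\ \min\Big\{\log2-\frac{1-e^{-P}}{2-e^{-P}},\ \frac{\pi e^{-P}}{P}\Big\}.
$$
*Hence $\Phi_{1/2}(P)=\log2-P+O(P^2)$ as $P\to0$, and $\Phi_{1/2}(P)\sim\pi e^{-P}/P$ as $P\to\infty$. Moreover, $\Phi_{1/2}(P)<e^{-P}\log2$ for all $P>0$.*

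In the setting of (1), the valid lower bound is therefore $U(P)\ge e^{a_d\Phi_{1/2}(P)}N$.

**Remark.** Taking $k$ independent copies preserves entropy powers and multiplies Rényi divergences by $k$. Thus $\log\eta_d^\star(P)\ge a_{kd}\Phi_r(kP)$ whenever $kd\ge3$. For $r\ge1/2$, the tradeoff is therefore strict at every finite $P$ in dimensions $1$ and $2$ as well.

### 4.2 The Tradeoff of an Individual Problem

Let $X'$ be a posterior sample, and let $k_y$ be the density of its error $X'-X$ given $Y=y$. Define

$$
\rho(y)=\frac2d\big(h(k_y)-h(p_y)\big),\qquad V(y)=\operatorname{Var}\big(\log k_y(X'-X)\,\big|\,Y=y\big).
$$

The entropy power inequality gives $\rho\ge\log2$.

**Theorem 4.** *Use Rényi divergence of any order $r\ge1/2$. Assume that $\mathbb E\rho(Y)$ and $\sigma=\mathbb E\sqrt{V(Y)}$ are finite. For $P>0$, choose $\theta>0$ such that $\mathbb E\log^+(\rho(Y)/\theta)=P$. Then*

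$$
-\frac{4(\sigma+1)}d\ \le\ \log\frac{U(P)}N-\mathbb E\min\{\rho(Y),\theta\}\ \le\ \frac{2\log2}d .
$$

*If the posteriors are log-concave, the assumptions hold and $\sigma\le\sqrt d$.*

For log-concave posteriors with constant $\rho$, this reads

$$
U(P)=N^{1-e^{-P}}U(0)^{e^{-P}}\big(1+O(d^{-1/2})\big).
$$

For Gaussian posteriors, $U(P)/N\to2^{e^{-P}}$. In general, the upper bound is achieved by sampling from the posterior with probability $\min\{1,\theta/\rho(y)\}$ and giving a point estimate otherwise.

We can now address the conjecture of [1].

**Corollary 1.**

1. *For Rényi orders $r\ge1$ and $d\ge3$, every problem satisfies*
$$
16^{-1/d}\,2^{e^{-P}}N\ \le\ U(P)\ \le\ 4^{1/d}\,2^{e^{-P}}N_G .
$$
2. *Fix $P>0$ for order $1/2$, or $0<P<1$ for total variation. For all sufficiently large $d$, no number $\eta$ satisfies $\eta N\le U(P)\le\eta N_G$ for all problems.*

### 4.3 Consequences for Distortion

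As observed in [1], the least mean squared error per coordinate at perception level $P$ is at least $U(P)$. All the lower bounds above therefore apply to distortion. In particular, for $d\ge3$ every estimator obeys

$$
\frac1d\,\mathbb E|\hat X-X|^2\ \ge\ N\exp\big(a_d\,C(X,\hat X|Y)\big).
$$

## 5 Numerical Illustration

The table evaluates the formulas for $U(P)/N$ at order $1/2$ and $d=10^6$. By Theorem 4, the middle row is within $0.3\%$ of the true Gaussian value.

| $P$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Lower bound stated in (1) | 1.999 | 1.998 | 1.997 | 1.996 |
| Gaussian posteriors, $2^{e^{-P}}$ | 1.872 | 1.523 | 1.290 | 1.098 |
| Lower bound for all problems (Theorems 2 and 3) | 1.818 | 1.409 | 1.199 | 1.055 |

## 6 Conclusion

In high dimension, the unavoidable uncertainty cost of realism is set by the confusion of an ideal paired observer. This yields the asymptotically optimal distribution-free tradeoff for every divergence obeying data processing. For log-concave posteriors and Rényi orders at least $1/2$, switching at random between a posterior sample and a point estimate is asymptotically optimal.

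## 7 Limitations

We do not determine $\eta_d^\star$ exactly at fixed $d$, and the constants are loose in low dimension. For order $1/2$, we give a variational formula, explicit bounds and both asymptotic regimes, but no closed form. We neither prove nor refute the upper half of (1) in general, although (2) is smaller for fixed $P>0$ and large $d$. Posteriors must have densities, since otherwise differential entropy degenerates. Wasserstein distances do not obey data processing and are outside Theorem 2.

## 8 Broader Impact

An overstated impossibility bound can discourage the search for reliable estimators, and our results show that more is attainable than (1) suggests. They also call for care. The coin-flip estimator scores well on average while some of its outputs are plainly unrealistic, so applications that need a guarantee for each output require a stronger criterion.

## Appendix A: Preliminaries

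We use the following known results.

- **Entropy power inequality [16].** For independent vectors of finite entropy, $N(X+Z)\ge N(X)+N(Z)$.
- **Mixtures [16].** Entropy is concave, and $h(\lambda f+(1-\lambda)g)\le\lambda h(f)+(1-\lambda)h(g)+H(\lambda)$.
- **Rényi divergence [17].** $D_r$ is non-decreasing in $r$.
- **Rearrangement [9, Main Theorem and Lemma I.2].** Let $f^*$ be the density whose superlevel sets are centered balls with the same volumes as those of $f$. Then $h(f^*)=h(f)$ and $h(f*g)\ge h(f^**g^*)$, provided these entropies are well defined.
- **Newton's theorem [18, Theorem 9.7].** If $d\ge3$ and $Z$ is uniform on the centered sphere of radius $t$, then $\mathbb E|x+Z|^{2-d}=\max(|x|,t)^{2-d}\le|x|^{2-d}$.
- **Log-concave densities [12, Theorem 2.3 and Corollary 4.5].** If $W$ has a log-concave density $k$ on $\mathbb R^d$, then $\operatorname{Var}\log k(W)\le d$ and $h(k)\le d-\log\|k\|_\infty$. Convolution preserves log-concavity by Prékopa's theorem.

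Let $p$ be a density with $\int p|\log p|<\infty$, and let $q$ be any law. For independent $X\sim p$ and $Z\sim q$, put

$$
\Delta(p,q)=h(Z-X)-h(X)=I(Z;Z-X)\in[0,\infty].
$$

The density $k$ of $Z-X$ satisfies $\int k\log^+k\le\int p\log^+p<\infty$ by Jensen's inequality, so its entropy is well defined. The functional $\Delta$ is concave in $q$, and

$$
\log\frac{N(\hat X-X|Y)}{N}=\frac2d\,\mathbb E\,\Delta(p_Y,q_Y). \tag{4}
$$

## Appendix B: Confusion and Paired Discrimination

For $A\sim p$, let $L=q(A)/p(A)$ and $F(t)=\mathbb E(1-e^{-tL})$.

**Lemma 1.**

(a) *For independent $A\sim p$, $B\sim q$ and any function $s$ with $0<s<\infty$ almost everywhere under $p+q$,*
$$\mathbb E\log\big(1+s(B)/s(A)\big)\ge C(p,q).$$

(b) *$C(p,q)=\frac12\int_0^\infty F(t)^2\,t^{-2}\,dt$.*

(c) *If $q'$ is singular to $p$ and $0\le\lambda\le1$, then $C(p,\lambda q+(1-\lambda)q')=\lambda C(p,q)$.*

(d) *For densities on $\mathbb R^d$, $C(p^*,q^*)\ge C(p,q)$.*

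*Proof.* (a) Given the display $(w_1,w_2)$, assign probability $s(w_1)/(s(w_1)+s(w_2))$ to the event that $A$ is first. The left side is the expected logarithmic loss of this rule. It is at least the conditional entropy of the order.

(b) For $u,v\ge0$, let $K(u,v)=u\log(1+v/u)+v\log(1+u/v)$, with $K=0$ on the axes. Then

$$
K(u,v)=\int_0^\infty(1-e^{-tu})(1-e^{-tv})\,t^{-2}\,dt. \tag{5}
$$

Indeed, both sides vanish at $u=0$, and by Frullani's integral both have $u$-derivative $\log(1+v/u)$.

In Definition 2, points with $p(B)=0$ contribute nothing. Changing the law of $B$ from $q$ to $p$ therefore gives $C=\mathbb E[L'\log(1+L/L')]$, where $L'$ is an independent copy of $L$. By symmetry, $C=\frac12\mathbb EK(L,L')$. Now apply (5) and Tonelli's theorem.

(c) The operation replaces $F(t)$ by $F(\lambda t)$. Change variables in (b).

(d) Since $1-e^{-x}=\int_0^\infty\min(x,u)e^{-u}du$, we have

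$$
F(t)=\int_0^\infty e^{-u}\int\min(tq,up)\,dx\,du .
$$

The inner integral equals $\int_0^\infty\operatorname{vol}(\{tq>\ell\}\cap\{up>\ell\})\,d\ell$. Rearrangement preserves the volumes of the two sets and makes them nested. Hence it cannot decrease $F$, and (b) applies. ∎

## Appendix C: Derivation of Examples 1 and 2

**Example 1.** After a translation depending on $y$ and a fixed scaling, each posterior is $p=\mathcal N(0,I)$ and $N=1$. Put $\gamma=\eta(P)-1\in(0,1)$ and $g=\mathcal N(0,\gamma I)$. The definition of $\eta$ gives

$$
D_{1/2}(p,g)=d\log\frac{1+\gamma}{2\sqrt\gamma}=P.
$$

Since $\gamma\ne1$, the functions $1$, $|z|^2$ and $\sqrt{p/g}$ are linearly independent on the unit ball. Inverting their Gram matrix gives a bounded function $\chi$, supported on that ball, with

$$
\int\chi=0,\qquad\int|z|^2\chi=-1,\qquad\int\sqrt{p/g}\,\chi=1 .
$$

For small $\varepsilon>0$, $q=g+\varepsilon\chi$ is a probability density, and

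$$
\int\sqrt{pq}=e^{-P/2}+\varepsilon/2+O(\varepsilon^2)>e^{-P/2}.
$$

So $q$ is feasible. The maximum entropy principle gives

$$
N(Z-X)\le\tfrac1d\,\mathbb E|Z-X|^2=1+\gamma-\varepsilon/d<\eta(P).
$$

**Example 2.** Let $q=\lambda p+(1-\lambda)\delta_m$, where $\delta_m$ is a point mass and $0<\lambda\le1$. Then $L=\lambda$, so $D_r(p,q)=-\log\lambda$ for every $r>0$. The mixture bound gives

$$
\Delta(p,q)\le\lambda\,\Delta(p,p)+\log2. \tag{6}
$$

Take $\lambda=e^{-P}$ and use (4) to obtain (2). ∎

## Appendix D: Proof of Theorem 1

The key step is an entropic analogue of Hardy's inequality.

**Lemma 2.** *Let $d\ge3$. Let $X$ have a density $p$ of finite entropy, and let $Z$ be independent of $X$ and rotation invariant. Then*

$$
h(X+Z)-h(X)\ \ge\ \frac{(d-2)^2}{2d}\,\mathbb E\log\Big(1+\frac{|Z|^2}{|X|^2}\Big).
$$

*Proof.* Conditioning on $|Z|$ can only decrease $h(X+Z)$. We may therefore assume $Z=t\Theta$, with $t>0$ fixed and $\Theta$ uniform on the unit sphere.

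Let $W=X+Z$ have density $k$, and set

$$
g(x)=|x|^{2-d},\qquad Q=\frac{k(W)\,g(X)}{p(X)\,g(W)} .
$$

Substituting $w=x+z$ and applying Newton's theorem,

$$
\mathbb EQ\le\int k(w)\,\frac{\mathbb Eg(w-Z)}{g(w)}\,dw\le1 .
$$

Almost surely,

$$
\log\frac{p(X)}{k(W)}=\log\frac{g(X)}{g(W)}-\log Q\ \ge\ \log\frac{g(X)}{g(W)}+1-Q .
$$

The negative part of $\log(g(X)/g(W))$ is at most $g(W)/g(X)$, whose mean is at most $1$ by Newton's theorem. We may thus take expectations:

$$
h(W)-h(X)\ \ge\ \frac{d-2}2\,\mathbb E\log\frac{|X+t\Theta|^2}{|X|^2}. \tag{7}
$$

To bound the right side, fix $x\ne0$ and $\varepsilon>0$. The function $u(w)=\log(\varepsilon+|w|^2)$ has Laplacian

$$
\nabla^2u(w)=\frac{2d}{\varepsilon+|w|^2}-\frac{4|w|^2}{(\varepsilon+|w|^2)^2}\ \ge\ \frac{2(d-2)}{\varepsilon+|w|^2}.
$$

Let $\Xi$ be uniform in the unit ball, so that $\mathbb E|x+s\Xi|^2\le|x|^2+s^2$. The divergence theorem and Jensen's inequality give

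$$
\frac{\partial}{\partial s}\,\mathbb Eu(x+s\Theta)=\frac sd\,\mathbb E\,\nabla^2u(x+s\Xi)\ \ge\ \frac{d-2}d\cdot\frac{2s}{\varepsilon+|x|^2+s^2}.
$$

Integrate over $0\le s\le t$, and let $\varepsilon\downarrow0$ using monotone convergence:

$$
\mathbb E\log\frac{|x+t\Theta|^2}{|x|^2}\ \ge\ \frac{d-2}d\log\Big(1+\frac{t^2}{|x|^2}\Big).
$$

Inserting this into (7) proves the lemma. ∎

**Part 1.** By (4), it suffices to prove $\frac2d\Delta(p,q)\ge a_dC(p,q)$.

First suppose that $q$ has a density, and let $X^*\sim p^*$ and $Z^*\sim q^*$ be independent. Reflecting $p$ does not change $p^*$. We apply, in order, the rearrangement inequality, Lemma 2, Lemma 1(a) with $s(x)=|x|^2$, and Lemma 1(d):

$$
\begin{aligned}
\tfrac2d\,\Delta(p,q)&\ge\tfrac2d\big(h(X^*+Z^*)-h(X^*)\big)\\
&\ge a_d\,\mathbb E\log\big(1+|Z^*|^2/|X^*|^2\big)\\
&\ge a_d\,C(p^*,q^*)\ \ge\ a_d\,C(p,q).
\end{aligned}
$$

In general, write $q=\lambda q_1+(1-\lambda)q_2$, where $q_1$ has a density and $q_2$ is Lebesgue singular. Concavity and nonnegativity give $\Delta(p,q)\ge\lambda\Delta(p,q_1)$. Lemma 1(c) gives $C(p,q)=\lambda C(p,q_1)$. The claim follows.

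**Part 2.** Consider one pair with $\delta=D_{\rm TV}(p,q)\in(0,1)$. Separating the common part, write

$$
p=(1-\delta)f+\delta p',\qquad q=(1-\delta)f+\delta q'.
$$

Both $f$ and $p'$ have finite entropy, because $0\le g\le p$ implies $g|\log g|\le p/e+p|\log p|$. Concavity in the second argument gives $\Delta(p,q)\ge(1-\delta)\Delta(p,f)$.

Next, apply concavity to the entropy of the difference and the mixture bound to $h(p)$. Together with the entropy power inequality, this gives

$$
\Delta(p,f)\ge(1-\delta)\Delta(f,f)+\delta\,\Delta(p',f)-H(\delta)\ge(1-\delta)\tfrac d2\log2-H(\delta).
$$

Hence

$$
\tfrac2d\,\Delta(p,q)\ge(1-\delta)^2\log2-\tfrac2dH(\delta).
$$

This also holds at $\delta=0$, by the entropy power inequality, and trivially at $\delta=1$. The right side is convex in $\delta$, so (4) and Jensen's inequality finish the proof. ∎

## Appendix E: Proof of Theorem 2

**Lower bound.** By (3), $C(p_y,q_y)\ge\Phi_v(D_v(p_y,q_y))$. Since $\Phi_v$ is convex and non-increasing, every feasible estimator has $C(X,\hat X|Y)\ge\Phi_v(P)$. Apply Theorem 1.

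**Upper bound.** We encode an arbitrary pair $(p,q)$ in the scale of a Student vector.

Let $\nu=1+\sqrt{2d+1}>2$. Let $S=G/\sqrt\Gamma$, where $G\sim\mathcal N(0,I_d)$ and $\Gamma\sim\chi^2_\nu$ are independent. Its density is $\tau(x)\propto(1+|x|^2)^{-(d+\nu)/2}$, and

$$
\mathbb E|S|^2=\frac d{\nu-2},\qquad\mathbb E\frac1{1+|S|^2}=\mathbb E\frac{\Gamma}{\Gamma+|G|^2}=\frac\nu{d+\nu}.
$$

The product of these two numbers is $1$, because $\nu^2-2\nu=2d$. So for an independent copy $S'$ and any constant $R\ge0$,

$$
\mathbb E\,\frac{1+|S-\sqrt R\,S'|^2}{1+|S|^2}=1+R. \tag{8}
$$

Let $s_n$ be the ratio $p/q$ clipped to $[1/n,n]$. Take $A\sim p$, $B\sim q$, $S$ and $S'$ independent, and set

$$
X=\sqrt{s_n(A)}\,S,\qquad Z=\sqrt{s_n(B)}\,S',\qquad R_n=s_n(B)/s_n(A).
$$

The laws $\tilde p,\tilde q$ of $X,Z$ arise from $p,q$ through the same kernel, so $D_v(\tilde p,\tilde q)\le D_v(p,q)$. They have bounded densities and finite second moments, hence finite entropy.

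Since $A$ is independent of $Z$,

$$
\Delta(\tilde p,\tilde q)\le I(Z;X-Z\,|\,A)=h(S-\sqrt{R_n}\,S'\,|\,A)-h(S).
$$

Bound the conditional entropy by the cross-entropy relative to $\tau$. Then apply Jensen's inequality and (8), conditionally on $R_n$:

$$
\frac2d\,\Delta(\tilde p,\tilde q)\le\frac{d+\nu}d\,\mathbb E\log\frac{1+|S-\sqrt{R_n}\,S'|^2}{1+|S|^2}\le b_d\,\mathbb E\log(1+R_n).
$$

Almost surely, $R_n$ converges to $R=q(A)p(B)/(p(A)q(B))$ and satisfies $R_n\le\max(1,R)$. Dominated convergence gives $\mathbb E\log(1+R_n)\to C(p,q)$.

Finally, take any family feasible in (3). Let $Y=i$ with probability $\lambda_i$, and use $\tilde p_i$ as the posterior and $\tilde q_i$ as the estimator. This estimator has conditional divergence at most $P$. Letting $n\to\infty$ in (4) gives

$$
\log\eta_d^\star(P)\le b_d\sum_i\lambda_iC(p_i,q_i).
$$

Take the infimum over families. ∎

## Appendix F: Proof of Theorem 3

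Each lower bound below is convex and non-increasing in $P$. It therefore suffices to prove it for a single pair with divergence exactly $P$. We use $L$, $F$ and $K$ from Appendix B.

**Part 1.** Since $D_r\ge D_1$, it suffices to prove the lower bound for KL divergence. Let $c=e^{-P}=\exp(\mathbb E\log L)$ and $F_c(t)=1-e^{-ct}$. Integrating $F^2\ge2FF_c-F_c^2$ and using (5) gives

$$
C(p,q)\ge\mathbb EK(L,c)-c\log2=c\,\mathbb EK(L/c,1)-c\log2 .
$$

The map $u\mapsto K(e^u,1)$ has the increasing derivative $e^u\log(1+e^{-u})$. It therefore lies above its tangent $(2+u)\log2$ at $u=0$. Since $\mathbb E\log(L/c)=0$, we obtain $C(p,q)\ge c\log2$.

The pair $p=(1,0)$, $q=(c,1-c)$ attains this value and has $D_r=P$ for every $r$.

**Part 2.** By concavity and monotonicity, $1-e^{-tL}\ge\min(L,1)(1-e^{-t})$. Also $\mathbb E\min(L,1)=1-P$. Lemma 1(b) and (5) give $C\ge(1-P)^2\log2$. Equality holds for $p=(P,1-P,0)$ and $q=(0,1-P,P)$.

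**Part 3.** Write $\beta=\int\sqrt{pq}=\mathbb E\sqrt L=e^{-P/2}$.

*First lower bound.* Since $\binom{2n}n4^{-n}\ge\frac1{2n}$, for $|u|\le1$ we have

$$
\log2-H\Big(\frac{1+u}2\Big)=\sum_{n\ge1}\frac{u^{2n}}{2n(2n-1)}\le\sum_{n\ge1}\binom{2n}n\frac{u^{2n}}{4^n(2n-1)}=1-\sqrt{1-u^2}. \tag{9}
$$

Let $\mu=p\otimes q$ and $\mu'=q\otimes p$. Put $u=(\mu-\mu')/(\mu+\mu')$ and integrate (9) against $(\mu+\mu')/2$. This gives

$$
\log2-C\le1-\int\sqrt{\mu\mu'}=1-e^{-P}.
$$

*Second lower bound.* Let $G(s)=e^{-s/2}F(e^s)$ for $s\in\mathbb R$. Since $\mathbb EL\le1$, we have $F(t)\le\min(1,t)$, so $0\le G(s)\le e^{-|s|/2}$. Lemma 1(b) and the identity $\int_0^\infty(1-e^{-tL})t^{-3/2}dt=2\sqrt{\pi L}$ give

$$
\int G^2=2C,\qquad\int G=2\sqrt\pi\,\beta .
$$

The function $(T+2)e^{-T/2}$ decreases from $2$ to $0$ on $[0,\infty)$, so $T$ is well defined. Put $G_0(s)=\min(e^{-T/2},e^{-|s|/2})$. Then

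$$
\int G_0=2(T+2)e^{-T/2}=\int G,\qquad\int G_0^2=2(T+1)e^{-T}.
$$

Wherever $G_0<e^{-T/2}$ we have $G\le G_0$. Hence, at every point,

$$
G^2-G_0^2\ge2G_0(G-G_0)\ge2e^{-T/2}(G-G_0).
$$

Integration gives $C\ge(1+T)e^{-T}$.

From $P=T-2\log(T+2)+\log\pi$, the derivative of this bound with respect to $P$ is $-(T+2)e^{-T}$. This is negative and increasing, so the bound is convex and decreasing, as required.

*First upper bound.* Take $p=(\frac{1+s}2,\frac{1-s}2)$ and $q=(\frac{1-s}2,\frac{1+s}2)$ with $s^2=1-e^{-P}$, so that $D_{1/2}=P$. The two displayed symbols differ with probability $(1+s^2)/2$. In that case the two orders have posterior probabilities $(1\pm u)/2$, where $u=2s/(1+s^2)$. The first term of the series in (9) gives

$$
\log2-C\ge\frac{s^2}{1+s^2}=\frac{1-e^{-P}}{2-e^{-P}}.
$$

*Second upper bound.* On $[-M,M]$, take $p(x)=ce^{x/2}$ and $q(x)=ce^{-x/2}$, with $c=1/(4\sinh(M/2))$. Then

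$$
\beta=2Mc=\frac{M/2}{\sinh(M/2)}\ge e^{-M/2}.
$$

Choose $M$ so that $\beta=e^{-P/2}$, which forces $M\ge P$. Since $\int_{\mathbb R}e^{-w/2}\log(1+e^w)\,dw=2\pi$,

$$
C=c^2\iint_{[-M,M]^2}e^{(x-z)/2}\log(1+e^{z-x})\,dx\,dz\le4\pi Mc^2=\frac{\pi\beta^2}M\le\frac{\pi e^{-P}}P .
$$

*Asymptotics.* The first lower and upper bounds give the expansion at $P=0$. As $P\to\infty$, we have $T/P\to1$ and $(1+T)e^{-T}=\pi e^{-P}(1+T)/(2+T)^2$. This matches the second upper bound.

*Strictness.* For $0<P\le1/2$, we have $1/(2-e^{-P})>\log2$, so the binary pair above has $C<e^{-P}\log2$. For $P>1/2$, start from that pair at level $1/2$ and apply Lemma 1(c) with $\lambda=e^{1/2-P}$. Both $C$ and $\beta^2$ are multiplied by $\lambda$, so the strict inequality persists. ∎

## Appendix G: Proof of Theorem 4

**Lemma 3.** *Let $X,X'\sim p$ be independent, and let $W=X'-X$ have density $k$. Suppose that $\Delta_0=\Delta(p,p)$ and $V=\operatorname{Var}\log k(W)$ are finite. Then every law $q$ satisfies*

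$$
\Delta(p,q)\ge e^{-D_{1/2}(p,q)}\Delta_0-2(\sqrt V+1), \tag{10}
$$

$$
\Delta(p,q)\ge(1-D_{\rm TV}(p,q))\,\Delta_0-(\sqrt V+1). \tag{11}
$$

*Proof.* Let $k_q$ be the density of $Z-X$, where $Z\sim q$. Let $\psi(z)\ge0$ be the KL divergence of the law of $z-X$ from $k_q$. Then $\mathbb E_q\psi=I(Z;Z-X)=\Delta(p,q)$.

We show that $\psi$ is rarely much smaller than $\Delta_0$ under $p$. We have

$$
\Delta_0-\psi(X')=h(k)+\mathbb E[\log k_q(W)\,|\,X']\le\mathbb E\Big[\,|h(k)+\log k(W)|+\log^+\frac{k_q(W)}{k(W)}\ \Big|\ X'\Big].
$$

The first term inside the expectation has $L^2$ norm $\sqrt V$. The second has $L^2$ norm at most $1$, because $(\log^+x)^2\le x$ and $\mathbb E[k_q(W)/k(W)]\le1$. Conditional expectation is a contraction in $L^2$. So, with $w=\min(1,\psi/\Delta_0)$,

$$
\|1-w\|_{L^2(p)}\le\varepsilon:=\frac{\sqrt V+1}{\Delta_0},\qquad\mathbb E_qw\le\frac{\Delta(p,q)}{\Delta_0}.
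$$

Since $1\le\sqrt w+(1-w)$, the Cauchy–Schwarz inequality gives

$$
\beta:=\int\sqrt{pq}\le\int\sqrt p\,\sqrt{qw}+\int\sqrt q\,\sqrt p\,(1-w)\le\sqrt{\mathbb E_qw}+\varepsilon .
$$

Therefore $\mathbb E_qw\ge(\beta-\varepsilon)_+^2\ge\beta^2-2\varepsilon$, which is (10). For (11), use

$$
\mathbb E_qw\ge\mathbb E_pw-D_{\rm TV}(p,q)\ge1-\varepsilon-D_{\rm TV}(p,q).\qquad∎
$$

The level $\theta$ exists because $\theta\mapsto\mathbb E\log^+(\rho(Y)/\theta)$ is continuous, with limit $\infty$ at $0$ and limit $0$ at $\infty$.

**Lower bound.** For a feasible estimator, let $P_y=D_{1/2}(p_y,q_y)$. Since $r\ge1/2$, we have $\mathbb EP_Y\le P$. By (4) and (10),

$$
\log\frac{N(\hat X-X|Y)}N\ge\mathbb E\big[\rho(Y)e^{-P_Y}\big]-\frac{4(\sigma+1)}d .
$$

Minimizing over $u\ge0$ shows that

$$
\rho e^{-u}+\theta u\ge\min(\rho,\theta)+\theta\log^+(\rho/\theta).
$$

Set $u=P_Y$ and average. This gives $\mathbb E[\rho(Y)e^{-P_Y}]\ge\mathbb E\min(\rho(Y),\theta)$.

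**Upper bound.** Use the coin-flip estimator with sampling probability $\lambda(y)=\min(1,\theta/\rho(y))$. Its conditional divergence is $\mathbb E[-\log\lambda(Y)]=P$. Since $\lambda\rho=\min(\rho,\theta)$, the bound follows from (4) and (6).

**Log-concave posteriors.** Here $k_y$ is log-concave, so $V(y)\le d$. Jensen's inequality gives $\|k_y\|_\infty\ge k_y(0)=\int p_y^2\ge e^{-h(p_y)}$. Hence $h(k_y)\le d+h(p_y)$, that is, $\rho(y)\le2$. ∎

## Appendix H: Proof of Corollary 1

Part 1 follows from Theorems 2 and 3, the inequality $a_d\ge1-4/d$, and (2).

For Part 2, suppose that $\eta$ works for all problems in dimension $d\ge3$. The inequality $\eta N\le U(P)$ and Theorem 2 force

$$
\log\eta\le b_d\,\Phi_v(P).
$$

Now apply $U(P)\le\eta N_G$ to a problem with Gaussian posteriors, for which $N_G=N$, $\rho=\log2$ and $V=d/2$.

- For order $1/2$, Theorem 4 gives $\log\eta\ge e^{-P}\log2-O(d^{-1/2})$.
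- For total variation, (4) and (11) give $\log\eta\ge(1-P)\log2-O(d^{-1/2})$.

By Theorem 3, $\Phi_{1/2}(P)<e^{-P}\log2$ and $\Phi_{\rm TV}(P)<(1-P)\log2$ in the stated ranges. Since $b_d\to1$, the two requirements on $\eta$ are incompatible for large $d$. ∎
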